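# Influence-Based Centrality by Exchange: A Short Proof of the Axiomatic Characterization of Shapley Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the axiomatic foundation of network centrality under influence propagation. Chen and Teng proved that, among centrality measures determined by the probability profile of an influence process, *Shapley centrality* is the only one that satisfies five axioms, and that these axioms are independent. We give a short, self-contained proof of their whole theorem. For uniqueness, we replace their basis, dimension count and affine extension by one exchange between two instances, and their analysis of projected instances by induction on the number of nodes. For independence, we give five explicit measures, each verified in a few lines. The exchange argument also yields their characterization of *single-node-influence centrality*.

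## 1. Introduction

The importance of a person in a social network depends on how influence travels through it. In the framework of Kempe, Kleinberg and Tardos [6], a set of seed nodes activates a random set of nodes, whose expected size is the *influence spread* of the seeds. Chen and Teng [2] treat the spread as a coalitional game and call its Shapley value [9] the *Shapley centrality*.

Their main theorem [2, Theorem 1] identifies this measure through five independent axioms. A measure here is a function of the *probability profile*, which lists the distribution of the activated set for every seed set. The axioms leave the measure free, a priori, to use the whole profile. The theorem shows that only the expected sizes matter.

The proof in [2] runs through seventeen lemmas. It shows that the *critical set instances* are linearly independent, counts dimensions to conclude that they form a basis, and extends the mixture axiom to combinations with negative coefficients. It evaluates a measure on the basis by tracking repeated projections. Two of the independence proofs are also built on this basis, and one of them needs a long computation of how coordinates change under projection.

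In this paper, we ask *how much of this machinery the theorem needs*. We prove it with no linear algebra, using three observations.

1. **Exchange.** If two instances treat one seed set in the same way, an even mixture lets us cancel that seed set. This takes us from critical set instances to all instances.
2. **Induction.** Deleting a sink node gives a smaller instance, on which uniqueness is already known. We never have to identify that instance.
3. **Changes away from sinks.** Two of the axioms constrain only sink nodes. A measure that agrees with Shapley centrality at sinks satisfies both, which makes independence easy to check.

Section 2 gives the definitions and Section 3 states the theorems. The complete proofs are in Appendix A and use no outside result. Appendix B contains two remarks on [2] that the proofs do not need. We do not treat the algorithmic or weighted results of [2].

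### 1.1 Related Work

The model, the axioms and both theorems below are due to Chen and Teng [2], whose proof adapts Myerson's presentation [7] of Shapley's theorem. We keep their critical set instances and their use of symmetry and normalization on the critical nodes. Our exchange rests on the same triangular structure as their proof of linear independence. We know of no other proof of their five-axiom theorem.

Chen, Teng and Zhang [3] later studied profiles of whole cascading sequences. They show that a measure respecting mixtures is determined by its values on layered graphs. This is a different characterization, and it too is proved by constructing a basis. Other subsequent work concerns computation, such as Shapley centrality for groups [1] and attribution of influence to seeds [8].

Our method has classical precedents. Dubey [4] uses an identity between two pairs of games, together with induction, to characterize the Shapley value on monotone simple games. Young [10] proves uniqueness by induction on the number of unanimity games in an expansion. Comparing even-chance gambles with exchanged coordinates is the device behind Fishburn's theorem on additive utility [5]. Lemma 3 applies that device to influence profiles.

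## 2. Influence and Centrality

### 2.1 Social Influence Models

A node set $V$ is a finite nonempty set of positive integers, and $n=|V|$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S\cup v$ and $S\setminus v$.

An *influence instance* $P$ on $V$ assigns to each $S\subseteq V$ a probability distribution $P(S,\cdot)$ on the sets $T$ with $S\subseteq T\subseteq V$, subject to $P(\emptyset,\emptyset)=1$. We call this distribution *row $S$* of $P$. There is no constraint linking different rows. Let $\boldsymbol I(S)$ be a random set drawn from row $S$, and put
$$p_u(S)=\Pr(u\in \boldsymbol I(S)),\qquad \sigma(S)=\mathbb E\,|\boldsymbol I(S)|.$$
Both quantities are linear in $P$. A *mixture* of instances on $V$ is a convex combination of them, taken entry by entry.

A set $S$ is *idle* in $P$ if $P(S,S)=1$. The *null instance* $N$ is the one in which all sets are idle.

A node $v$ is a *sink* if, for every $S\subseteq V\setminus v$,
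$$\boldsymbol I(S\cup v)\ \text{ has the same distribution as }\ \boldsymbol I(S)\cup v. \tag{1}$$
Entry by entry, this is the condition $P(S\cup v,T\cup v)=P(S,T)+P(S,T\cup v)$ of [2], for $S,T\subseteq V\setminus v$. Taking $S=\emptyset$ shows that a sink has $\sigma(\{v\})=1$. If $v$ is a sink and $n\ge2$, the *projection* $P\setminus v$ is the instance on $V\setminus v$ whose row $S$ is the distribution of $\boldsymbol I(S)\setminus v$.

For $\emptyset\ne R\subseteq U\subseteq V$, the *critical set instance* $C_{R,U}$ on $V$ is deterministic:
$$\boldsymbol I(S)=\begin{cases}S\cup U&\text{if }R\subseteq S,\\ S&\text{otherwise.}\end{cases}$$
Every node outside $R$ is a sink, because adding it to $S$ does not affect whether $R\subseteq S$. Note that $C_{R,R}=C_{V,V}=N$.

### 2.2 Shapley and SNI Centrality

**Definition 1 (Centrality Measure).** A centrality measure $\psi$ assigns a vector $\psi(P)\in\mathbb R^V$ to every instance $P$ on every node set $V$.

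In [2], an instance also carries an edge set, but the uniqueness proof identifies the centrality of an instance with that of its profile. Definition 1 makes this convention explicit. Appendix B shows that it cannot be dropped.

Let $\boldsymbol\pi$ be a uniformly random ordering of $V$, and let $S_{\boldsymbol\pi,v}$ be the set of nodes before $v$. The *Shapley centrality* is
$$\phi_v(P)=\mathbb E\big[\sigma(S_{\boldsymbol\pi,v}\cup v)-\sigma(S_{\boldsymbol\pi,v})\big].$$
The *single-node-influence (SNI) centrality* is $s_v(P)=\sigma(\{v\})$.

## 3. Axiomatic Characterization

### 3.1 Axioms for Shapley Centrality

The axioms and their numbering are those of [2]. For a permutation $\rho$ of $V$, define $\rho P$ by $(\rho P)(\rho S,\rho T)=P(S,T)$.

**Axiom 1 (Anonymity).** $\psi_{\rho(v)}(\rho P)=\psi_v(P)$ for all $P$, $\rho$ and $v$.

**Axiom 2 (Normalization).** $\sum_{v\in V}\psi_v(P)=n$ for all $P$.

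**Axiom 3 (Independence of Sink Nodes).** If $u$ and $v$ are distinct sinks of $P$, then $\psi_u(P)=\psi_u(P\setminus v)$.

**Axiom 4 (Bayesian Influence).** $\psi(\sum_i\lambda_iP_i)=\sum_i\lambda_i\psi(P_i)$ for every mixture $\sum_i\lambda_iP_i$.

**Axiom 5 (Bargaining with Critical Sets).** If $V=R\cup v$ with $R\neq\emptyset$ and $v\notin R$, then $\psi_v(C_{R,V})=|R|/(|R|+1)$.

**Theorem 1 (Chen and Teng).** *A centrality measure in the sense of Definition 1 satisfies Axioms 1–5 if and only if it is $\phi$. For each of the five axioms, some measure violates it and satisfies the other four.*

The idea of the uniqueness proof is as follows. Suppose $\psi$ satisfies the axioms and equals $\phi$ on smaller node sets. On a critical set instance, Axioms 3 and 5 give agreement outside $R$, and Axioms 1 and 2 then give agreement on $R$. For a general instance $P$, take a smallest non-idle set $R$. A mixture of critical set instances reproduces row $R$ of $P$, and an exchange with this mixture makes $R$ idle. Only the null instance remains at the end.

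### 3.2 Axioms for SNI Centrality

**Axiom 6 (Uniform Sink Nodes).** $\psi_v(P)=1$ whenever $v$ is a sink of $P$.

**Axiom 7 (Critical Nodes).** For $w\in R$, the value $\psi_w(C_{R,U})$ equals $|U|$ if $R=\{w\}$, and equals $1$ otherwise.

**Theorem 2 (Chen and Teng).** *A centrality measure in the sense of Definition 1 satisfies Axioms 4, 6 and 7 if and only if it is $s$. For each of the three axioms, some measure violates it and satisfies the other two.*

## 4. Conclusion and Future Work

Both characterizations follow from one fact: a measure that respects mixtures is determined by the critical set instances. The exchange proves this without leaving the set of genuine influence instances. It does use the freedom to change a single row, which can lead outside a restricted family such as the independent cascade model. It would be interesting to find equally short characterizations within such families.

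## Appendix A. Proofs on Axiomatic Characterization

### A.1 Proof of Theorem 1

#### Analysis of Sink Nodes

**Lemma 1 (Sinks).** *Let $v$ be a sink of $P$.*

*(a) $\phi_v(P)=1-\mathbb E\,[p_v(S_{\boldsymbol\pi,v})]$.*

*(b) For $u\ne v$ and $S\subseteq V$, we have $p_u(S)=p_u(S\setminus v)$, and the latter has the same value in $P$ and in $P\setminus v$.*

*(c) Every other sink $u$ of $P$ is a sink of $P\setminus v$.*

*Proof.* By (1), for $v\notin S$ we have $\sigma(S\cup v)-\sigma(S)=\Pr(v\notin\boldsymbol I(S))$, which gives (a). Part (b) holds because adding $v$ to a set, or deleting $v$ from it, does not affect whether it contains $u$. For (c), write (1) for $u$ and $S\subseteq V\setminus\{u,v\}$, and delete $v$ from both random sets. ∎

#### Soundness

**Lemma 2 (Soundness).** *The measure $\phi$ satisfies Axioms 1–5.*

*Proof.* The definition of $\phi$ ignores labels and is linear in $P$, which gives Axioms 1 and 4. Along any ordering the marginal contributions add up to $\sigma(V)-\sigma(\emptyset)=n$, which gives Axiom 2.

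Let $u$ and $v$ be distinct sinks. Deleting $v$ from $\boldsymbol\pi$ leaves a uniform ordering of $V\setminus v$, in which the predecessors of $u$ are $S_{\boldsymbol\pi,u}\setminus v$. By Lemma 1(c), the formula in Lemma 1(a) applies to $u$ in both $P$ and $P\setminus v$. By Lemma 1(b), it gives the same value in both. This is Axiom 3.

In the instance of Axiom 5, $p_v(S_{\boldsymbol\pi,v})$ is $1$ if $v$ comes last and $0$ otherwise. Hence $\phi_v=1-1/(|R|+1)$. ∎

#### Completeness (or Uniqueness)

**Lemma 3 (Exchange).** *Fix $V$, and let $\delta$ be a map from instances on $V$ to $\mathbb R^V$ that respects mixtures as in Axiom 4. If $\delta$ vanishes on all critical set instances, then $\delta=0$.*

*Proof.* List the subsets of $V$ in order of nondecreasing size. Suppose that $\delta(P)\ne0$ for some $P$. Since $\delta(N)=0$, each such $P$ has a first non-idle set $R$, and $R\neq\emptyset$. Choose $P$ so that $R$ is as late in the list as possible, and put
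$$Q=\sum_{U\supseteq R}P(R,U)\,C_{R,U}.$$
This is a mixture of critical set instances, so $\delta(Q)=0$. Row $R$ of $Q$ equals row $R$ of $P$. Every set listed before $R$ is idle in $Q$, because it does not contain $R$.

Obtain $P'$ from $P$, and $Q'$ from $Q$, by making $R$ idle and keeping all other rows. In both new instances, every set up to and including $R$ is idle. By the choice of $P$, we have $\delta(P')=\delta(Q')=0$. Since $P$ and $Q$ share row $R$,
$$\tfrac12P+\tfrac12Q'=\tfrac12P'+\tfrac12Q .$$
Applying $\delta$ gives $\delta(P)=0$, a contradiction. ∎

**Lemma 4 (Completeness).** *If $\psi$ satisfies Axioms 1–5, then $\psi=\phi$.*

*Proof.* Put $\delta=\psi-\phi$. Fix $V$, and assume inductively that $\delta$ vanishes on all smaller node sets. (For $n=1$ this assumption is empty.) By Lemmas 2 and 3, it suffices to show that $\delta(C)=0$ for each $C=C_{R,U}$ on $V$. If $U=R$, then $C=C_{V,V}$, so in that case we take $R=V$.

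Let $u\notin R$. If there is another node $v\notin R$, then both are sinks, and Axiom 3 and induction give
$$\delta_u(C)=\delta_u(C\setminus v)=0.$$
Otherwise $U=V=R\cup u$, and Axiom 5 gives $\delta_u(C)=0$.

Swapping two nodes of $R$ leaves $C$ unchanged, so $\delta(C)$ is constant on $R$ by Axiom 1. Its coordinates sum to zero by Axiom 2, so this constant is zero. ∎

#### Independence

**Lemma 5 (Independence).** *For each $i\in\{1,\dots,5\}$, there is a measure $\psi^{(i)}$ that violates Axiom $i$ and satisfies the other four.*

*Proof.* Call a measure *faithful* if it agrees with $\phi$ at every sink of every instance. By Lemmas 1(c) and 2, a faithful measure satisfies Axioms 3 and 5.

**Anonymity.** For an instance $P$ on $\{1,2,3\}$, put
$$h(P)=p_3(\{1,2\})-p_3(\{1\})-p_3(\{2\}),\qquad \psi^{(1)}(P)=\phi(P)+h(P)\cdot(1,-1,0).$$
On all other node sets, put $\psi^{(1)}=\phi$. The correction is linear and sums to zero, so Axioms 2 and 4 hold.

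If node $1$ is a sink, Lemma 1(b) gives $p_3(\{1,2\})=p_3(\{2\})$ and $p_3(\{1\})=p_3(\emptyset)=0$, so $h(P)=0$. The same holds if node $2$ is a sink. The value at node $3$ is never changed, so $\psi^{(1)}$ is faithful.

The instance $C_{\{1,2\},\{1,2,3\}}$ is symmetric in nodes $1$ and $2$ but has $h=1$. Thus Axiom 1 fails.

**Normalization.** Put
$$\psi^{(2)}_v=\phi_v+s_v-1.$$
Axioms 1 and 4 are inherited from $\phi$ and $s$. The measure is faithful because $s_v=1$ at a sink. On the two-node instance $C_{\{1\},\{1,2\}}$ its values sum to $3$, so Axiom 2 fails.

**Independence of Sink Nodes.** Put $\psi^{(3)}=\phi$ when $n\le2$. When $n\ge3$, put
$$\psi^{(3)}_v=\phi_v+s_v-\frac1n\sum_{w\in V}s_w .$$
The correction is anonymous, linear and sums to zero, so Axioms 1, 2 and 4 hold. In the instance of Axiom 5 with $n\ge3$, all singletons are idle and the correction vanishes. So Axiom 5 holds.

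In $C_{\{1\},\{1,2\}}$ on $\{1,2,3\}$, the sink $3$ receives $1+1-\frac43=\frac23$. After the sink $2$ is deleted, it receives $1$. Thus Axiom 3 fails.

**Bayesian Influence.** Put $\psi^{(4)}(P)=\phi(P)$ if $P$ has a sink, and $\psi^{(4)}(P)=(1,\dots,1)$ otherwise. This measure is faithful and satisfies Axioms 1 and 2. On $V=\{1,2\}$, consider
$$M=\tfrac34\,C_{\{1\},V}+\tfrac14\,C_{\{2\},V}. \tag{2}$$
Both singletons have spread greater than $1$, so $M$ has no sink and $\psi^{(4)}_1(M)=1$. Axiom 4 would require the value $\frac34\cdot\frac32+\frac14\cdot\frac12=\frac54$.

**Bargaining with Critical Sets.** As in [2], the constant measure $\psi^{(5)}_v=1$ satisfies Axioms 1–4 and violates Axiom 5. ∎

Lemmas 2, 4 and 5 together prove Theorem 1.

### A.2 Proof of Theorem 2

The measure $s$ is linear and equals $1$ at sinks. It satisfies Axiom 7 by the definition of $C_{R,U}$. Conversely, Axioms 6 and 7 prescribe every coordinate of $\psi(C_{R,U})$. So if $\psi$ satisfies all three axioms, Lemma 3 applies to $\psi-s$ and gives $\psi=s$.

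Each of the following measures violates exactly one of the three axioms.

- **Axiom 4.** Use $s$ on instances that have a sink, and $(1,\dots,1)$ on the others. Every critical set instance has a sink, so Axioms 6 and 7 hold. On the mixture (2), node $1$ receives $1$ instead of $\frac74$.
- **Axiom 6.** Use $s_v(P)+P(V\setminus v,V)$, which is linear. For $w\in R$, the set $V\setminus w$ is idle in $C_{R,U}$, so Axiom 7 holds. The sink in the instance of Axiom 5 receives $2$.
- **Axiom 7.** Use the constant measure $1$, as in [2]. ∎

## Appendix B. Remarks on the Original Formulation

### B.1 The Role of the Edge Set

Suppose a measure could also read the edge set, with Axiom 4 imposed only for mixtures over one fixed graph. Suppose also that, as in [2], relabeling and projection act on the edges, and the instance of Axiom 5 has an edge from each node of $R$ to $v$. Then uniqueness would fail.

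To see this, let $B_w$ consist of $w$ and its in-neighbors, and let $\chi$ be the Shapley value of the game
$$S\mapsto\sum_{w\in V}p_w(S\cap B_w).$$
Axioms 1, 2 and 4 hold as in Lemma 2. At a sink $u$, Lemma 1(b) gives $\chi_u=1-\mathbb E\,[p_u(S_{\boldsymbol\pi,u}\cap B_u)]$, and Axioms 3 and 5 follow as before. Yet for deterministic propagation along the path $1\to2\to3$, we have $\chi_3=\frac12$ and $\phi_3=\frac13$.

The convention in Definition 1 is therefore needed. It also follows from the later form of the Bayesian axiom [3, Axiom 3.2 of the arXiv version], which requires only a common node set.

### B.2 Two Independence Examples

Two of the examples in [2, Appendix A.1] need adjustment as written. Lemma 5 replaces both.

The example for Anonymity averages marginal contributions over orderings whose last node is uniform, and allows any nonuniform law for the other positions. Not every such law preserves Axiom 3. If the other nodes are placed in increasing order, node $2$ receives $\frac13$ in $C_{\{1\},\{1,2\}}$ on $\{1,2,3\}$, but $\frac12$ after the sink $3$ is deleted.

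The example for Bayesian Influence gives $0$ to a sink that no set of other nodes activates with certainty. Every node of the null instance is such a sink, so Axiom 2 fails there.
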